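\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title[Finite elements and stabilization by a switching time-delay]{Finite elements for the wave equation stabilized by a switching time-delay: instability and the least numerical viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string is exponentially stabilized by a boundary velocity feedback delayed by one round trip, for every gain in $(0,1)$. We prove that its space discretization by continuous finite elements of any fixed degree $p$ has exponentially growing solutions on every sufficiently fine mesh. Over all sufficiently fine meshes with $N$ elements, the least Kelvin--Voigt viscosity that restores stability has exact order $N^{-4p/(2p+1)}$. A graded mesh attains this order with uniform decay, whereas uniform meshes need order $N^{-1}$. We also show that a conservative collocated scheme which is stable for all gains in $(0,1)$ approximates the transfer function to first order at best, and we exhibit an extremal scheme.
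\end{abstract}

\maketitle

\section{Introduction}

We study the space discretization of the following wave equation with a switching time-delay, where $\mu>0$ and the length is normalized to one:
\begin{equation}\label{wave}
\begin{aligned}
&y_{tt}-y_{xx}=0, && (x,t)\in(0,1)\times(0,+\infty),\\
&y(0,t)=0, && t>0,\\
&y_x(1,t)=0, && 0<t<2,\\
&y_x(1,t)=\mu\,y_t(1,t-2), && t>2,\\
&y(x,0)=y_0(x),\quad y_t(x,0)=y_1(x), && x\in(0,1).
\end{aligned}
\end{equation}

Small delays can destroy boundary stabilization \cite{DLP}, but delays tuned to the travel time can produce it \cite{ANP,G,GT,WGK}. Ammari, Chentouf and Smaoui \cite{ACS} proved that \eqref{wave} is exponentially stable for $0<\mu<1$. Its decay exponent is $\gamma_\mu=-\frac12\log\rho_\mu$, where $\rho_\mu$ is the largest modulus of a root of $\lambda^2+(1-\mu)\lambda+\mu$. Zhou, Feng and Wang \cite{ZFW} give the full stability region in the gain and the delay, and the interval $(0,1)$ cannot be enlarged.

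The numerical side is less well understood. The result of \cite{ACS} is illustrated there by finite element computations, and Ammari and Gerbi \cite{AG} simulate the same system by finite differences. For the \emph{undelayed} dissipative feedback, standard schemes are stable, although not uniformly in the mesh size $h$ \cite{BIW}. A numerical viscosity of size $h^2$ restores uniform decay for finite differences \cite{TZ}, and suitable nonuniform meshes restore uniform observability without viscosity \cite{EMZ}. We know of no corresponding analysis for \eqref{wave}.

Our purpose is to determine how far the theorem of \cite{ACS} extends to discrete models. The answer has three parts. The first two concern the Galerkin method with continuous elements of a fixed degree $p$, on a mesh with $N$ elements.

First, the method is exponentially \emph{unstable} for every $\mu>0$ on \emph{every} sufficiently fine mesh (Theorem \ref{unstable}). No regularity of the mesh is assumed. For a fixed gain, the instability survives any symmetric nonnegative artificial damping that is small on the modes of frequency $O(N^{2p/(2p+1)})$, however strong it is on the others.

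Second, for $0<\mu<1$, the least constant Kelvin--Voigt viscosity that stabilizes some fine mesh has exact order $N^{-4p/(2p+1)}$. On a quadratically graded mesh, a viscosity of this order gives any exponent below $\gamma_\mu$, uniformly in $N$ (Theorem \ref{stable}). On uniform meshes the exact order is $N^{-1}$ for every $p$ (Proposition \ref{uniform}).

Third, a conservative collocated scheme with $n$ degrees of freedom can keep the whole interval $0<\mu<1$, but its transfer function then has an error of order at least $1/n$. We give the exact bound for each $n$ (Theorem \ref{barrier}).

The instability combines two known effects. An error $\epsilon$ in a tuned delay excites frequencies of order $1/\epsilon$ \cite{DLP,ZFW}, and on uniform meshes finite elements have a phase error of order $\omega^{2p+1}h^{2p}$ \cite{IB,Ai}. The use of Pad\'e approximants to describe this error is due to Ainsworth \cite{Ai}. The use of Kelvin--Voigt damping against small delays appears in \cite{Mo}. The main new difficulty is that on an arbitrary mesh the phase error can change by order one from one mode to the next, so the discrete frequencies might jump over all the dangerous intervals. Lemma \ref{key} shows that they cannot.

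Time is continuous throughout. Our results therefore do not contradict the plots in \cite{ACS,AG}, which involve a time integrator, particular data and a finite horizon.

Section 2 sets up the discrete problem and proves its instability. Section 3 treats numerical viscosity, and Section 4 treats general conservative schemes.

\section{Well-posedness and instability of the discrete problem}

\subsection{Well-posedness of the discrete problem}
Fix $p\ge1$ and put $m=2p+1$. For a mesh $0=x_0<\dots<x_N=1$, let $h_j=x_j-x_{j-1}$, $h=\max h_j$, and
\begin{equation}\label{eta}
\eta=\Big(\sum_j h_j^m\Big)^{1/m},\qquad\text{so that}\qquad \max\big(h,N^{-2p/m}\big)\le\eta\le h^{2p/m}.
\end{equation}
Let $V_h$ be the space of continuous piecewise polynomials of degree at most $p$ that vanish at $0$, with the $L^2$ norm $\|\cdot\|$. An \emph{artificial damping} is any real symmetric nonnegative bilinear form $d$ on $V_h$. The discrete problem is to find $y(t)\in V_h$ such that
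\begin{equation}\label{fem}
(y_{tt},v)+d(y_t,v)+(y_x,v_x)=u(t)v(1)\quad(v\in V_h),\qquad
u(t)=\begin{cases}0,&t<2,\\ \mu y_t(1,t-2),&t>2.\end{cases}
\end{equation}
On each interval $(2j,2j+2)$ this is a linear differential system with a known right-hand side. Hence all data in $V_h\times V_h$ give a unique solution, of at most exponential growth. The energy $E=\frac12(\|y_t\|^2+\|y_x\|^2)$ satisfies $E'\le u\,y_t(1,\cdot)$.

Let $A$ and $D$ be the symmetric operators on $V_h$ associated with $(v_x,w_x)$ and $d$. Define $b\in V_h$ by $(b,v)=v(1)$, and let $(\phi_k)$ be an orthonormal basis with $A\phi_k=\omega_k^2\phi_k$. The transfer functions from $u$ to $y_t(1,\cdot)$, with and without damping, are
\[
H(s)=\big[(s+D+A/s)^{-1}b\big](1),\qquad H_0(s)=\sum_k\frac{\phi_k(1)^2\,s}{s^2+\omega_k^2}.
\]
Both map $\Cp=\{\Re s>0\}$ into itself. Moreover,
\begin{equation}\label{trace}
H_0(\sigma)\le1\qquad(\sigma>0),
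\end{equation}
because $w=(\sigma+A/\sigma)^{-1}b$ satisfies $w(1)=\sigma\|w\|^2+\|w_x\|^2/\sigma\ge2\|w\|\|w_x\|\ge w(1)^2$.

A \emph{characteristic root} is a solution of $\mu e^{-2s}H(s)=1$. For the data $(0,b)$, the Laplace transform of $y_t(1,\cdot)$ is $H/(1-\mu e^{-2s}H)$. Thus, if there is a root with $\Re s>\gamma\ge0$, then $e^{-2\gamma t}E(t)$ is unbounded for these data.

\subsection{Transfer matrices and phase lag}
Let
\[
P_n(z)=\kappa_n\sum_{k=0}^n\frac{(n+k)!}{k!\,(n-k)!}\,z^{n-k},\qquad \kappa_n=\frac{n!}{(2n)!}.
\]
We use two classical facts, valid for $n\ge1$:
\begin{equation}\label{pade}
\frac{P_n(z)}{P_n(-z)}=e^z+O(z^{2n+1}),\qquad |P_n(i\xi)|^2\ge1+\kappa_n^2\xi^{2n}\quad(\xi\in\mathbb R).
\end{equation}
The first is the defining property of the diagonal Pad\'e approximant. The second holds because $|P_n(i\xi)|^2$ is a polynomial in $\xi^2$ with positive coefficients \cite[\S10.49(iv)]{DLMF}.

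Put $Q=P_pP_{p+1}$, $\kappa=\kappa_p\kappa_{p+1}$, $J=\operatorname{diag}(1,-1)$, and
\[
W(z)=\frac{P_p(-z)P_{p+1}(z)+P_p(z)P_{p+1}(-z)}2,\qquad
T(z)=\frac1{W(z)}\begin{pmatrix}Q(z)&-\kappa z^m\\ \kappa z^m&Q(-z)\end{pmatrix}.
\]
By \eqref{pade} and a comparison of leading coefficients,
\begin{equation}\label{cross}
P_p(-z)P_{p+1}(z)-P_p(z)P_{p+1}(-z)=2(-1)^p\kappa z^m.
\end{equation}
We write $\mathbb P_n$ for the polynomials of degree at most $n$.

\begin{lemma}\label{element}
Let $s\ne0$ and $W(sh_j)\ne0$. Consider $U\in\mathbb P_p$ and numbers $q_{j-1},q_j$ such that
\begin{equation}\label{local}
\int_{x_{j-1}}^{x_j}(U'v'+s^2Uv)\,dx=q_jv(x_j)-q_{j-1}v(x_{j-1})\qquad(v\in\mathbb P_p),
\end{equation}
and put $f_l=q_l+sU(x_l)$, $g_l=q_l-sU(x_l)$. Each value of $(f_{j-1},g_{j-1})$ determines exactly one solution, and $(f_j,g_j)^\top=T(sh_j)(f_{j-1},g_{j-1})^\top$. Furthermore, $\det T=1$, $W(i\xi)\ge1$ for real $\xi$, and $T(z)=e^{zJ}+O(z^m)$ at $0$.
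\end{lemma}

\begin{proof}
Rescale the element to $(0,1)$, so that $s$ becomes $z=sh_j$. Let $w\in\mathbb P_{p+1}$ satisfy $w'=z^2U$ and $w(0)=q_{j-1}$. Then \eqref{local} says exactly that $w(1)=q_j$ and that $w-w''/z^2$ is orthogonal to $\mathbb P_{p-1}$. The solutions are therefore spanned by
\[
w_n=\kappa_nz^n\sum_{k\ge0}z^{-2k}L_n^{(2k)},\qquad n=p,\ p+1,
\]
where $L_n$ is the Legendre polynomial on $(0,1)$. We have $L_n^{(k)}(1)=\frac{(n+k)!}{k!(n-k)!}=(-1)^{n+k}L_n^{(k)}(0)$. Hence $(w_n+w_n'/z,\,w_n-w_n'/z)$ equals
\[
\big(P_n(-z),(-1)^nP_n(z)\big)\ \text{ at }0,\qquad \big(P_n(z),(-1)^nP_n(-z)\big)\ \text{ at }1.
\]
At either end the two vectors have determinant $-2(-1)^pW(z)$. Solving for the linear map between them and using \eqref{cross} gives $T$, with $\det T=1$. In particular $W(i\xi)^2=|Q(i\xi)|^2-\kappa^2\xi^{2m}\ge1$, while $W(i\xi)$ is real and $W(0)=1$. Finally, by \eqref{pade}, $T(z)-e^{zJ}$ is $O(z^m)$ on both vectors at $0$.
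\end{proof}

Start from $U(0)=0$, $q_0=1$, and set
\[
\cT(s)=T(sh_N)\cdots T(sh_1),\qquad (f,g)^\top=\cT(s)(1,1)^\top.
\]
Summing \eqref{local} over the elements gives
\begin{equation}\label{Hfg}
H_0=(f-g)/(f+g).
\end{equation}
An eigenfunction $\phi_k$ satisfies \eqref{local} on every element, with $s=i\omega_k$ and $q_N=0$. By the lemma, $\phi_k(1)\ne0$, and so the $\omega_k$ are simple. The choice $v=\overline{sU}$ gives
\begin{equation}\label{passive}
|f_j|^2-|g_j|^2=|f_{j-1}|^2-|g_{j-1}|^2+4\Re s\int_{x_{j-1}}^{x_j}\big(|U'|^2+|sU|^2\big)\,dx.
\end{equation}
For consecutive elements of total length $l$, expanding the product gives
\begin{equation}\label{product}
\Big\|\prod T(sh_j)-e^{slJ}\Big\|\le e^{l|\Re s|}\Big(\exp\Big(C\sum|sh_j|^m\Big)-1\Big),
\end{equation}
provided the points $sh_j$ lie in a fixed compact set on which $W\ne0$.

Now let $\xi\ge0$ and $e(\vartheta)=(e^{i\vartheta},e^{-i\vartheta})^\top$. The matrix $T(i\xi)$ belongs to the group of matrices
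\begin{equation}\label{su}
\begin{pmatrix}X&\overline Y\\ Y&\overline X\end{pmatrix},\qquad |X|^2-|Y|^2=1.
\end{equation}
It maps $e(\vartheta)$ to a positive multiple of $e(\vartheta+\xi-\Delta(\xi,\vartheta))$, where the \emph{lag} is
\[
\Delta(\xi,\vartheta)=\alpha(\xi)-\arg\big(1-\varrho(\xi)e^{-2i\vartheta}\big),\qquad
\alpha(\xi)=\xi-\arg Q(i\xi),\qquad \varrho(\xi)=\frac{\kappa(i\xi)^m}{Q(i\xi)}.
\]
Here $|\varrho|<1$. In this section, arguments are continuous in the frequency and vanish at frequency zero.

\begin{lemma}\label{lag}
We have $\arcsin|\varrho|\le\alpha$, and $\max(0,\xi-C)\le\Delta(\xi,\vartheta)\le C\xi^m$ with $C=C(p)$.
\end{lemma}

\begin{proof}
Let $\alpha_n(\xi)=\xi/2-\arg P_n(i\xi)$, so that $\alpha=\alpha_p+\alpha_{p+1}$. The polynomial $2\alpha_n'(\xi)|P_n(i\xi)|^2$ has leading term $\kappa_n^2\xi^{2n}$, and it is $O(\xi^{2n})$ at $0$ by \eqref{pade}. It therefore equals this term, and $0\le\alpha_n\le\min(\xi/2,C\xi^{2n+1})$. By \eqref{cross}, $|\varrho|=|\sin(\alpha_p-\alpha_{p+1})|$. Thus $\arcsin|\varrho|\le\alpha$ and $0\le\Delta\le2\alpha\le C\xi^m$. The remaining inequality holds because $\arg Q(i\xi)$ is bounded.
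\end{proof}

Consequently, at $s=i\omega$ with $\omega\ge0$, the vector $(f_j,g_j)^\top$ is a positive multiple of $e(\omega x_j-\delta_j(\omega))$. The accumulated lags $\delta_j$ are continuous and satisfy
\begin{equation}\label{delta}
0=\delta_0\le\delta_1\le\dots\le\delta_N=:\delta,\qquad \omega h-C\le\delta(\omega)\le C(\eta\omega)^m.
\end{equation}
We put
\begin{equation}\label{F}
F(\omega)=(f+g)(i\omega)=2|f(i\omega)|\cos(\omega-\delta(\omega)).
\end{equation}
By \eqref{Hfg}, $i\omega$ is a pole of $H_0$ whenever $F(\omega)=0$.

\subsection{Instability of the system}

\begin{theorem}\label{unstable}
Let $p\ge1$.
\begin{enumerate}
\item There is $h_0(p)>0$ such that, for $d=0$, every mesh with $h\le h_0$ and every $\mu>0$, problem \eqref{fem} has a characteristic root in $\Cp$.
\item For each $\mu>0$ there is $c_0=c_0(p,\mu)>0$ with the following property. If $h\le c_0$ and
\begin{equation}\label{weak}
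d(v,v)\le c_0\|v\|^2\quad\text{for all }v\in\operatorname{span}\{\phi_k:\ \omega_k\le1/(c_0\eta)\},
\end{equation}
then there is a characteristic root with $\Re s>c_0$. In particular, $e^{-2c_0t}E(t)$ is unbounded for some solution.
\end{enumerate}
\end{theorem}

By \eqref{eta}, hypothesis \eqref{weak} involves only frequencies up to $N^{2p/m}/c_0$. The proof needs two lemmas. The first is a root-crossing argument of a standard kind; compare \cite{ZFW}.

\begin{lemma}\label{root}
Let $G$ be meromorphic on $\mathbb C$, map $\Cp$ into itself, and be purely imaginary on $i\mathbb R$ away from its poles. Let $\mu>0$, and suppose that $1<\mu|G(i\omega_0)|\le\infty$ for some $|\omega_0|<\pi/4$. Then $\mu e^{-2s}G(s)=1$ has a root in $\Cp$.
\end{lemma}

\begin{proof}
Write $G(i\omega)=iX(\omega)$. Since $\Re G>0$ in $\Cp$, the imaginary poles are simple with positive residues, and $X$ increases between them.

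For $\lambda>0$, count the roots of $\lambda e^{-2s}G(s)=1$ in $S=\{\Re s>0,\ |\Im s|<\pi/2\}$. None lies on a horizontal side, where $e^{2s}<0$. The roots are bounded, locally uniformly in $\lambda$, because the Schwarz--Pick lemma gives $G=O(|s|)$ at infinity in $S$. At an imaginary root, $G'/G$ is purely imaginary. Such a root is therefore simple, and
\[
\Re\Big(\lambda\frac{ds}{d\lambda}\Big)=\Re\frac1{2-G'/G}>0.
\]
So the count is nondecreasing in $\lambda$, and it increases after every root on the vertical side.

Suppose that $G$ has a pole $i\omega_1$ with $|\omega_1|\le\pi/4$ and residue $a$. For small $\lambda$ there is a nearby root, whose real part is $\lambda a\cos2\omega_1+O(\lambda^2)$, and is $2\lambda^2a^2+O(\lambda^3)$ when $|\omega_1|=\pi/4$. This root lies in $S$.

If there is no such pole, then $\mu X(\pi/4)>1$ or $\mu X(-\pi/4)<-1$. Hence one of $\pm i\pi/4$ is a root for some $\lambda<\mu$. In both cases the count at $\mu$ is positive.
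\end{proof}

As $e^{-2s}$ has period $i\pi$, the dangerous frequencies are those within $\pi/4$ of $\pi\mathbb Z$. The exact frequencies $(k-\frac12)\pi$ avoid them.

\begin{lemma}\label{key}
Every sequence of meshes with $h\to0$ has a subsequence along which there are integers $k_*\to\infty$, with $k_*=O(1/\eta)$, and zeros $\omega_*$ of $F$ such that $|\omega_*-k_*\pi|\le\pi/5$.
\end{lemma}

\begin{proof}
Put $w_k=k\pi-\pi/6$ and $\nu_j=(h_j/\eta)^m$, so that $\sum\nu_j=1$. Let $k_*$ be the least $k\ge1$ with $\delta(w_k)>\pi/3$. By \eqref{delta}, it exists and tends to infinity. We first bound $k_*$. We then show that an averaged lag is at most about $\pi/3$ at this index, and that the true lag is at most twice the averaged one.

\smallskip\noindent\emph{Step 1: $k_*\eta$ is bounded.}
Suppose that $k_*\eta\to\infty$ along a subsequence. Since $\delta(w_{k_*-1})\le\pi/3$, \eqref{delta} gives $k_*h\le C$, and so $h/\eta\to0$. Let $K=\lfloor\sqrt{k_*/\eta}\rfloor$. Then $K\eta\to\infty$, $K/k_*\to0$ and $Kh\to0$.

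For $K<k\le2K$ we have $\varrho(w_kh_j)=\kappa(iw_kh_j)^m(1+o(1))$, uniformly in $j$ and $k$. Using $\alpha\ge|\varrho|$, we obtain
\[
\frac{\delta(w_k)}{\kappa(\eta w_k)^m}\ge1+\Im\Big(i^m\sum_j\nu_je^{-2iw_kx_{j-1}}e^{2i\delta_{j-1}(w_k)}\Big)-o(1).
\]
Since $0\le\delta_{j-1}(w_k)\le\pi/3$, we have $|e^{2i\delta_{j-1}(w_k)}-\frac12e^{i\pi/3}|\le\sqrt3/2$. The left-hand side tends to zero, so
\begin{equation}\label{contr}
o(1)\ge1-\frac{\sqrt3}2+\frac12\Im\Big(i^me^{i\pi/3}\sum_j\nu_je^{-2iw_kx_{j-1}}\Big).
\end{equation}
Average this over $k$. For $\eta\le x\le1-\eta$, the average of $e^{-2iw_kx}$ has modulus at most $1/(2K\eta)$. The elements with $x_{j-1}$ outside this range have total length at most $3\eta$, hence total weight at most $3(h/\eta)^{m-1}$. Thus the average of the last term in \eqref{contr} tends to zero, a contradiction.

From now on $0\le\omega\le2\pi k_*$. In this range $\omega h\le\omega\eta\le C$ and $\delta(\omega)\le C_1$.

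\smallskip\noindent\emph{Step 2: grouping the elements.}
Pass to a subsequence along which the probability measures with masses $\nu_j$ at $x_j$ converge weakly to a measure $\nu$. Let $\tilde\nu$ be $\nu$ plus unit masses at $0$ and $1$. Then
\[
\chi(r):=(\tilde\nu\otimes\tilde\nu)\{(x,x'):0<|x-x'|\le3r\}\longrightarrow0\qquad(r\to0).
\]
Fix $0<\tau<r<1/4$ and an integer $L\ge1$. The constants $c,C$ below do not depend on these three parameters.

Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_M$ of length at most $\tau$, with no atom of $\nu$ at a dividing point. Put $t_1=0$ and $t_M=1$, and let $t_l$ be the midpoint of $I_l$ otherwise. Then $n_l:=\sum_{x_j\in I_l}\nu_j\to\nu(I_l)$. With larger indices on the left, define
\[
U_l(\omega)=\prod_{x_j\in I_l}e^{i\omega(t_l-x_j)J}\,T(i\omega h_j)\,e^{i\omega(x_{j-1}-t_l)J}.
\]
This matrix has the form \eqref{su}, with entries $X_l,Y_l$. By Lemma \ref{element}, each factor is $I+O(\nu_j)$ and has $\omega$-derivative $O((\tau+\eta)\nu_j)$. Hence
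\[
\|U_l-I\|\le Cn_l,\qquad\|U_l'\|\le C(\tau+\eta)n_l.
\]
The exponentials telescope to give $\cT(i\omega)=U_Me^{i\omega(t_M-t_{M-1})J}U_{M-1}\cdots e^{i\omega(t_2-t_1)J}U_1$. Expanding the matrix product, we get
\[
F(\omega)=\sum_{\sigma\in\{\pm1\}^{M-1}}c_\sigma(\omega)e^{i\omega\lambda_\sigma},\qquad\lambda_\sigma=\sum_l\sigma_l(t_{l+1}-t_l),
\]
where $\sum|c_\sigma|\le C$ and $\sum|c_\sigma'|\le C(\tau+\eta)$.

The two constant sequences have $\lambda_\sigma=\pm1$ and coefficients $c_+$ and $\overline{c_+}$, where
\[
c_+=(X_M+Y_M)X_{M-1}\cdots X_2(X_1+\overline{Y_1}).
\]
By \eqref{su}, $|c_+|\ge c>0$. The averaged lag $\beta=-\arg c_+$ therefore satisfies $\beta(0)=0$ and $|\beta'|\le C(\tau+\eta)$.

Consider a nonconstant $\sigma$ with $|\lambda_\sigma|>1-2r$. It has a maximal interval of constant sign $[t_l,t_{l'}]$ of length less than $r$. Each endpoint is either $0$ or $1$, or is a sign change. A sign change at $t_l$ uses an off-diagonal entry of $U_l$, which is $O(n_l)$. The sum of $|c_\sigma|$ over all these $\sigma$ is thus at most
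\[
C\sum_{0<t_{l'}-t_l<r}\tilde\nu(I_l)\tilde\nu(I_{l'})+o(1)\le C\chi(r)+o(1).
\]

\smallskip\noindent\emph{Step 3: the averaged lag.}
For $1\le k'<k_*$, \eqref{F} gives $(-1)^{k'}F(w_{k'})=2|f|\cos(\pi/6+\delta(w_{k'}))\ge0$. Given $L<k\le k_*$, average this inequality over $k-L\le k'<k$.

Freezing the coefficients $c_\sigma$ at $w_k$ costs at most $CL(\tau+\eta)$. If $|\lambda_\sigma|\le1-2r$, the average of $(-1)^{k'}e^{iw_{k'}\lambda_\sigma}$ has modulus at most $1/(2Lr)$. The constant sequences contribute $2\Re(e^{-i\pi/6}c_+(w_k))$. Hence, uniformly for $L<k\le k_*$,
\[
\cos\Big(\frac\pi6+\beta(w_k)\Big)\ge-C\Big(\chi(r)+\frac1{Lr}+L\tau\Big)-o(1).
\]
Choose $r$, then $L$, then $\tau$, so that two things hold far enough along the sequence. The right-hand side exceeds $-\sin(\pi/200)$, and $\beta$ varies by less than $\pi/200$ on every interval of length $L\pi+C_1$. The numbers $\beta(w_k)$ are then below $\pi/200$ for $k\le L$. They move by steps smaller than $\pi/200$, and they avoid $[\pi/3+\pi/200,\pi]$ up to $k=k_*$. Therefore
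\begin{equation}\label{mean}
\beta(\omega)<\frac\pi3+\frac\pi{100}\qquad(w_{k_*}\le\omega\le w_{k_*}+C_1).
\end{equation}

\smallskip\noindent\emph{Step 4: the true lag.}
Since $\delta(w_{k_*})>\pi/3$ and $\delta\le C_1$, there is $\omega_*\in(w_{k_*},w_{k_*}+C_1)$ such that
\[
\omega_*-\delta(\omega_*)=(k_*-\tfrac12)\pi.
\]
It is a zero of $F$. We claim that $\delta(\omega_*)\le2\beta(\omega_*)$.

The matrix $U_l$ sends $e(\vartheta)$ to a positive multiple of $e(\vartheta-\Delta_l(\vartheta))$, where
\[
\Delta_l(\vartheta)=-\arg X_l-\arg\big(1+\overline{Y_l}e^{-2i\vartheta}/X_l\big).
\]
By continuity in $\omega$, this is the sum of the lags of the elements in the block. It is therefore nonnegative for every $\vartheta$. Also $\delta=\sum_l\Delta_l(\vartheta_l)$, where $\vartheta_l$ is the angle entering block $l$.

The range of $\Delta_l$ is symmetric about $-\arg X_l$, so nonnegativity forces $\Delta_l\le-2\arg X_l$. We use this for $1<l<M$. For the first block, $\vartheta_1=0$ and $\Delta_1(0)=-\arg(X_1+\overline{Y_1})$. For the last block, the outgoing angle $\vartheta'$ satisfies $e^{-2i\vartheta'}=-1$ at $\omega_*$. Applying $U_M^{-1}$ to $e(\vartheta')$ gives
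\[
\Delta_M(\vartheta_M)=\arg\big(\overline{X_M}-\overline{Y_M}e^{-2i\vartheta'}\big)=-\arg(X_M+Y_M).
\]
Both end contributions are nonnegative. Comparison with the formula for $c_+$ proves the claim.

By \eqref{mean}, we conclude that $-\pi/6<\omega_*-k_*\pi=\delta(\omega_*)-\pi/2<\pi/6+\pi/50<\pi/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unstable}]
By Lemma \ref{key}, for $h\le h_0(p)$ the function $H_0$ has an imaginary pole within $\pi/5$ of some $ik\pi$. Lemma \ref{root}, applied to $H_0(ik\pi+\cdot)$, proves (1).

Suppose that (2) fails. Take a sequence of counterexamples with $c_0\to0$, and apply Lemma \ref{key}. By \eqref{product} and Montel's theorem, a subsequence of $\cT(ik_*\pi+\cdot)$ converges locally uniformly to an entire matrix function of determinant one. The corresponding limits $f_\infty,g_\infty$ have no common zero.

The function $f_\infty+g_\infty$ vanishes at a point $i\omega_0$ with $|\omega_0|\le\pi/5$. It is not identically zero. Indeed, $\omega-\delta(\omega)$ meets $\pi\mathbb Z$ on $[k_*\pi,k_*\pi+\pi+C_1]$, so $f_\infty-g_\infty$ also has a zero. Therefore $G=(f_\infty-g_\infty)/(f_\infty+g_\infty)$ is meromorphic, with a pole at $i\omega_0$. By \eqref{passive} and Hurwitz's theorem, $H_0(ik_*\pi+\cdot)\to G$ locally uniformly in $\Cp$. Thus $G$ satisfies the hypotheses of Lemma \ref{root}, and $\mu e^{-2s}G=1$ has a root $s_\infty\in\Cp$.

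We now show that the damping disappears in this limit. Let $s-ik_*\pi$ stay in a compact subset of $\Cp$, and put
\[
Z=s+A/s,\qquad w=(Z+D)^{-1}b,\qquad w_0=Z^{-1}b,\qquad\Omega=1/(c_0\eta).
\]
Then $|s|/\Omega=O(c_0)$. Superscripts $-$ and $+$ denote the components with $\omega_k\le\Omega$ and $\omega_k>\Omega$, and $\langle\cdot,\cdot\rangle$ is the Hermitian product. Taking the real part of $\langle(Z+D)w,w\rangle=\overline H$, and likewise for $w_0$, gives
\[
\|w\|^2+\langle Dw,w\rangle\le C|H|,\qquad\|w_0\|^2\le C|H_0|\le C.
\]
Pair the equation for $w$ bilinearly with $w_0^-$. By \eqref{weak} and the Cauchy--Schwarz inequality,
\[
|w^-(1)-w_0^-(1)|=|d(w,w_0^-)|\le C\sqrt{c_0|H|}.
\]
Every $v=v^+$ satisfies $|v(1)|^2\le2\|v_x\|^2/\Omega$ and $|\langle Zv,v\rangle|\ge\|v_x\|^2/(2|s|)$. Hence $|v(1)|^2\le Cc_0|\langle Zv,v\rangle|$, which gives $|w_0^+(1)|\le Cc_0$. Moreover,
\[
\langle Zw^+,w^+\rangle=\overline{w^+(1)}-\langle Dw,w\rangle+\langle Dw,w^-\rangle,
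\]
so $|w^+(1)|^2\le Cc_0(|w^+(1)|+|H|)$. Altogether, $|H-H_0|\le C\sqrt{c_0}\,(1+|H|^{1/2})$.

It follows that $H(ik_*\pi+\cdot)\to G$ locally uniformly in $\Cp$. By Hurwitz's theorem there are characteristic roots whose real parts tend to $\Re s_\infty>0$. This contradicts the choice of the sequence.
\end{proof}

\section{Stabilization by numerical viscosity}

In this section $d(v,w)=\varepsilon(v_x,w_x)$ with $\varepsilon\ge0$. Hypothesis \eqref{weak} holds when $\varepsilon\le c_0^3\eta^2$. So, on any mesh with $h\le c_0$, boundedness of all solutions requires
\begin{equation}\label{necessary}
\varepsilon>c_0^3\eta^2\ge c_0^3N^{-4p/(2p+1)}.
\end{equation}
In particular, the usual choice $\varepsilon=O(h^2)$ fails on every quasi-uniform family as $h\to0$. We now show that the order in \eqref{necessary} is attained.

\subsection{Uniform stability of the system}

\begin{theorem}\label{stable}
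Let $p\ge1$, $0<\mu<1$ and $0<\gamma<\gamma_\mu$. There are $K,M>0$, depending only on $p,\mu,\gamma$, such that every solution of \eqref{fem} satisfies
\[
E(t)\le Me^{-2\gamma t}E(0),\qquad t\ge0,
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $x_j=1-(1-j/N)^2$ and $KN^{-4p/(2p+1)}\le\varepsilon\le1/K$;
\item[(b)] the mesh is arbitrary and $Kh\le\varepsilon\le1/K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider any sequence of such schemes with $K\to\infty$. It suffices to prove the estimate, with one constant $M$, far enough along this sequence. We have $\varepsilon\to0$, and $\eta^2/\varepsilon\to0$ by \eqref{eta}. Since $D=\varepsilon A$,
\[
H(s)=(1+\varepsilon s)^{-1/2}H_0(\zeta),\qquad\zeta=s(1+\varepsilon s)^{-1/2}.
\]

\smallskip\noindent\emph{Step 1: the transfer function.}
Let $s$ vary along the sequence with bounded real part, and put $R=(1-H)/(1+H)$. We claim that
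\begin{align}
R(s)&=e^{-\varepsilon|s|^2}e^{-2s}+o(1)&&\text{if $\varepsilon|s|^2$ is bounded},\label{low}\\
|H(s)|&\le1+o(1)&&\text{if $\varepsilon|s|^2\to\infty$}.\label{high}
\end{align}
In the first case $\varepsilon s\to0$, $\eta\zeta\to0$ and $\zeta=s+\varepsilon|s|^2/2+o(1)$. So \eqref{low} follows from \eqref{Hfg} and \eqref{product}.

For \eqref{high}, we pass to a subsequence along which $\varepsilon|s|$ either tends to infinity or is bounded. If $\varepsilon|s|\to\infty$, then $|\arg\zeta^2|\to\pi/2$. Hence $|H_0(\zeta)|\le2H_0(|\zeta|)\le2$ by \eqref{trace}, and $H(s)\to0$.

Suppose that $\varepsilon|s|$ is bounded. Then $|\zeta|\asymp|s|$, and the identity $\arg\zeta=\arg s-\frac12\arg(1+\varepsilon s)$ gives $\Re\zeta\ge c\varepsilon|s|^2$. Fix $\Gamma\ge1$ and put $l=\Gamma/(\varepsilon|s|^2)$, so that $l\to0$ and $l\ge c\varepsilon$. The elements that meet $(1-l,1)$ eventually have total length between $l$ and $2l$. In case (a) each has length at most $4\sqrt l/N$. Summing over these elements, we find
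\[
\sum|\zeta h_j|^m\le
\begin{cases}
C|s|^ml^{p+1}N^{-2p}\le C_\Gamma\,\varepsilon^{-m/2}N^{-2p}&\text{in case (a)},\\
C|s|^m\,l\,h^{2p}\le C_\Gamma(h/\varepsilon)^{2p}&\text{in case (b)}.
\end{cases}
\]
Both bounds tend to zero. By \eqref{passive}, the rational function $g_j/f_j$ at the left end of this layer has modulus at most one in $\Cp$. Applying \eqref{product} to the layer gives $|(g/f)(\zeta)|\le e^{-2c\Gamma}+o(1)$. Since $\Gamma$ is arbitrary, $H_0(\zeta)\to1$. As $|1+\varepsilon s|\ge1-o(1)$, this proves \eqref{high}.

\smallskip\noindent\emph{Step 2: the characteristic function.}
For $0\le r\le1$, the roots of $\lambda^2+(r-\mu)\lambda+\mu r$ have modulus at most $\rho_\mu$. Indeed, $\rho_\mu\ge\sqrt\mu$, nonreal roots have modulus $\sqrt{\mu r}$, and positive roots are at most $\mu$. A negative root $-x$ satisfies $0<x(x+\mu)=r(x-\mu)\le x-\mu$. The polynomial with $r=1$ is then nonpositive at $-x$, which gives $x\le\rho_\mu$.

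Fix $\gamma'\in(\gamma,\gamma_\mu)$, and let $-\gamma'\le\Re s\le1$. In the case \eqref{low}, with $r=e^{-\varepsilon|s|^2}$,
\[
(1+R)(1-\mu e^{-2s}H)=1+(r-\mu)e^{-2s}+\mu re^{-4s}+o(1).
\]
The right-hand side has modulus at least $(1-\rho_\mu e^{2\gamma'})^2-o(1)$, and $R$ is bounded. In the case \eqref{high} we use $\mu e^{2\gamma'}<1$. The same two cases give $|H|\le2$ on $\Re s=1$, and hence on $\Re s\ge1$ by the maximum principle. Therefore, eventually,
\begin{equation}\label{return}
|1-\mu e^{-2s}H(s)|\ge c>0\quad(\Re s\ge-\gamma'),\qquad|H(s)|\le2\quad(\Re s\ge1).
\end{equation}
By \eqref{low} and \eqref{high}, the poles of $H$ with $\Re s\ge-\gamma'-1$ lie, uniformly, within $o(1)$ of the separated set
\[
\Lambda=\{i\omega-\varepsilon\omega^2/2:\ \omega\in\pi/2+\pi\mathbb Z\}.
\]

\smallskip\noindent\emph{Step 3: the energy.}
Write \eqref{fem} as $Y'=\cA Y+\cB u$, with $Y=(y,y_t)$ and $\|Y\|^2=2E$. The operator $\cA$ is dissipative, and $v:=y_t(1,\cdot)=\cB^*Y$. With $\cR(s)=(s-\cA)^{-1}$, we have $H=\cB^*\cR\cB$ and
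\begin{equation}\label{laplace}
\hat v=\frac{\cB^*\cR Y(0)}{1-\mu e^{-2s}H},\qquad\hat Y=\cR Y(0)+\mu e^{-2s}\hat v\,\cR\cB.
\end{equation}
The eigenvalues of $\cA$ solve $s^2+(1+\varepsilon s)\omega_k^2=0$. Those with $\Re s>-1/\varepsilon$ are nonreal and simple, and they are poles of $H$, because the $\omega_k$ are simple and $\phi_k(1)\ne0$. By \eqref{return}, the closed-loop determinant $\det(s-\cA)(1-\mu e^{-2s}H)$ has no zero in $\Re s\ge-\gamma'$. So $\hat Y$ and $\hat v$ are holomorphic there, and for each scheme they are $O(1/|s|)$ at infinity.

On $\Re s=1$, dissipativity shows that $\|\cR\cB\|^2$ and $\|\cB^*\cR\|^2$ are at most $\Re H\le2$. Put
\[
\Psi(\omega)=\|\cR(1+i\omega)Y(0)\|+|\cB^*\cR(1+i\omega)Y(0)|.
\]
Then $\int_{\mathbb R}\Psi^2\le CE(0)$. For the first term this is Plancherel's theorem. For the second, consider the auxiliary feedback $u=-v$. Its output has squared $L^2$ norm at most $E(0)$ and Laplace transform $\cB^*\cR Y(0)/(1+H)$, and $|1+H|\le3$ on the line.

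Let $a=\frac12\min(1,\gamma'-\gamma)$. Suppose that $-\gamma'\le\Re s\le1$ and $\operatorname{dist}(s,\Lambda)\ge a$. Then $s$ is eventually at distance at least $a/2$ from the spectrum of $\cA$. The operator $\cA$ is an orthogonal sum of blocks
\[
\begin{pmatrix}0&\omega_k\\-\omega_k&-\varepsilon\omega_k^2\end{pmatrix}.
\]
If such a block has eigenvalues $\lambda_\pm$, a comparison of Hilbert--Schmidt norms bounds the off-diagonal entry of its Schur form by $\varepsilon\omega_k^2$. This is at most $|s-\lambda_+|+|s-\lambda_-|+2\gamma'$. Hence $\|\cR(s)\|\le C$. The resolvent identity between $s$ and $1+i\omega$, together with \eqref{return} and \eqref{laplace}, yields
\[
\|\hat Y(s)\|+|\hat v(s)|\le C\Psi(\omega)\qquad\text{whenever }|\omega-\Im s|\le1.
\]
The maximum principle, on the discs of radius $a$ centred on $\Lambda$ that meet the line $\Re s=-\gamma$, extends this bound to every point $s=-\gamma+i\omega$. By the Paley--Wiener theorem,
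\[
\int_0^\infty e^{2\gamma t}\big(E(t)+v(t)^2\big)\,dt\le CE(0).
\]
Finally, we integrate $(e^{2\gamma t}E)'\le e^{2\gamma t}(2\gamma E+uv)$ and use $u(t)=\mu v(t-2)$ for $t>2$.
\end{proof}

\subsection{Uniform meshes}
The grading in case (a) cannot be dropped. On uniform meshes, case (b) is optimal up to the constant.

\begin{proposition}\label{uniform}
Let $p\ge1$ and $\mu,\Gamma>0$. There is $c>0$ such that, on a uniform mesh with $h\le c$ and $0\le\varepsilon\le ch$, problem \eqref{fem} has a characteristic root with $\Re s>\Gamma$.
\end{proposition}

\begin{proof}
Consider a sequence with $h\to0$ and $\varepsilon/h\to0$. Let $z\in\Cp$ with $W(z)\ne0$. By \eqref{passive}, $T(z)$ acts on $g_j/f_j$ as a M\"obius map that sends the closed unit disc into the open disc. Its iterates converge, locally uniformly in $z$, to a fixed point $R$ with $|R|<1$. This point satisfies $(Q(z)-Q(-z))R=\kappa z^m(1+R^2)$. Since $\varepsilon z/h\to0$, we obtain
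\[
H(z/h)^2\longrightarrow\Big(\frac{1-R}{1+R}\Big)^2=\frac{Q(z)-Q(-z)-2\kappa z^m}{Q(z)-Q(-z)+2\kappa z^m}.
\]
This even rational function equals $1$ at the origin and vanishes at infinity. It therefore has a pole in $\overline{\Cp}$, and so it is unbounded in $\Cp$. By the maximum principle, $\max_{\Re s=\Gamma}|H|\to\infty$.

The Schwarz--Pick lemma gives $|H'/H|\le1/\Gamma$ on this line. Hence, far enough along the sequence, $\mu|H|>e^{2\Gamma}$ on a whole segment $\Re s=\Gamma$, $|\Im s-k\pi|\le\pi/2$, with $k\in\mathbb Z$. Consider
\[
2(s-ik\pi)-\log(\mu H(s))
\]
on a long rectangle with this segment as its left side, using the principal logarithm. The real part is negative on the left side and positive on the right side. Since $|\arg H|<\pi/2$, the imaginary part is negative on the bottom and positive on the top. The Poincar\'e--Miranda theorem gives a zero, which is the required root.
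\end{proof}

\section{An accuracy barrier for conservative schemes}

We now leave finite elements and consider any conservative scheme with collocated input and output:
\begin{equation}\label{cons}
\mathsf M\ddot q+\mathsf Kq=b\,u,\qquad u(t)=0\ \ (t<2),\qquad u(t)=\mu\,b^\top\dot q(t-2)\ \ (t>2).
\end{equation}
Here $\mathsf M$ and $\mathsf K$ are symmetric positive definite $n\times n$ matrices, and $b\in\mathbb R^n\setminus\{0\}$. The transfer function $H_0(s)=s\,b^\top(s^2\mathsf M+\mathsf K)^{-1}b$ is meant to approximate that of the string, which is $\tanh s$. Put
\[
S_n(\sigma)=\sum_{k=1}^n\int_{(k-3/4)\pi}^{(k-1/4)\pi}\frac{\sigma\,dt}{t^2+\sigma^2}.
\]

\begin{theorem}\label{barrier}
If all solutions of \eqref{cons} are bounded for some $\mu>0$, then
\begin{equation}\label{arctan}
\arctan\big(\mu H_0(\sigma)\big)\le S_n(\sigma)\qquad(\sigma>0).
\end{equation}
If they are bounded for every $\mu\in(0,1)$, then $H_0(\sigma)\le\tan S_n(\sigma)$. In that case, for each fixed $\sigma>0$,
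\[
\tanh\sigma-H_0(\sigma)\ge(1+o(1))\frac{\sigma}{2\pi n}\qquad(n\to\infty).
\]
Conversely, for every $n$ there is a scheme with $H_0(\sigma)=\tan S_n(\sigma)$ which is exponentially stable for every $\mu\in(0,1)$.
\end{theorem}

\begin{proof}
Write $H_0(i\omega)=iX(\omega)$. As in Section 2, boundedness excludes characteristic roots in $\Cp$. By Lemma \ref{root}, $\mu|X|\le1$ on each interval $|\omega-k\pi|<\pi/4$.

The function $X$ is odd, vanishes at $0$ and at infinity, and increases between its poles. So $\{\omega>0:\mu|X(\omega)|>1\}$ consists of at most $n$ disjoint intervals $(a_j,b_j)$, one around each positive pole, with $\mu X(a_j)=1$ and $\mu X(b_j)=-1$. Comparing zeros, poles and values at infinity gives
\begin{equation}\label{factor}
\frac{1+\mu X(\omega)}{1-\mu X(\omega)}=\prod_j\frac{(\omega+a_j)(\omega-b_j)}{(\omega-a_j)(\omega+b_j)}.
\end{equation}
Take arguments at $\omega=i\sigma$, where $X=iH_0(\sigma)$. By continuity from $\sigma=0$,
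\[
\arctan\big(\mu H_0(\sigma)\big)=\sum_j\int_{a_j}^{b_j}\frac{\sigma\,dt}{t^2+\sigma^2}.
\]
Each $(a_j,b_j)$ lies in one of the intervals $((k-\frac34)\pi,(k-\frac14)\pi)$, and the integrand decreases in $t$. This proves \eqref{arctan}.

Integrating the partial fraction expansion of $1/\cosh2\sigma$ gives $S_\infty(\sigma)=\arctan(\tanh\sigma)$. Moreover, $S_\infty(\sigma)-S_n(\sigma)\sim\sigma/(2\pi n)$. Letting $\mu\to1$ in \eqref{arctan} gives the second assertion.

For the converse, let $\Pi$ be the product in \eqref{factor} with $a_k=(k-\frac34)\pi$ and $b_k=(k-\frac14)\pi$ for $1\le k\le n$. In the upper half-plane, $\arg\Pi$ is the total angle subtended by the disjoint intervals $\pm(a_k,b_k)$, so it lies in $(0,\pi)$. Thus $X=(\Pi-1)/(\Pi+1)$ maps the upper half-plane into itself. It is real and odd, has degree $2n$, and vanishes at $0$ and at infinity. Hence
\[
X(\omega)=\sum_{k=1}^n\frac{\beta_k^2\,\omega}{\omega_k^2-\omega^2},\qquad\omega_k\in(a_k,b_k),\quad\beta_k>0.
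\]
Take $\mathsf M=I$, $\mathsf K=\operatorname{diag}(\omega_k^2)$ and $b=(\beta_k)$. Then $H_0(\sigma)=\tan S_n(\sigma)$.

For $0\le\mu\le1$, the zeros of $\prod_k(s^2+\omega_k^2)\,(1-\mu e^{-2s}H_0(s))$ in $\overline{\Cp}$ stay in a bounded set. As $\mu$ leaves $0$, the zeros $\pm i\omega_k$ move to the left, because $\cos2\omega_k<0$. For $\mu>0$, an imaginary zero $i\omega$ requires $\cos2\omega=0$ and $\mu|X(\omega)|=1$. At such points $\Pi\in[0,\infty]$, so $|X|\le1$. No zero can therefore reach the imaginary axis while $0<\mu<1$, and the scheme is exponentially stable.
\end{proof}

We do not claim that the decay of these extremal schemes is uniform in $n$.

Letting $\sigma\to0$ in \eqref{arctan} also bounds the admissible gain. If a scheme \eqref{cons} has the exact static response $b^\top\mathsf K^{-1}b=1$, its solutions can all be bounded only when
\[
\mu\le\frac4\pi\Big(1-\frac13+\frac15-\dots-\frac1{4n-1}\Big)<1.
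\]
This applies to every undamped Galerkin method whose space contains the function $x$. None of them retains the whole interval found in \cite{ACS}.

\begin{thebibliography}{99}

\bibitem{Ai} M. Ainsworth, Discrete dispersion relation for $hp$-version finite element approximation at high wave number, \emph{SIAM J. Numer. Anal.} 42 (2004), 553--575.

\bibitem{ACS} K. Ammari, B. Chentouf and N. Smaoui, Boundary stabilization of a one-dimensional wave equation by a switching time-delay: a theoretical and numerical study, arXiv:2007.12599.

\bibitem{AG} K. Ammari and S. Gerbi, Numerical stabilization method by switching time-delay, arXiv:2407.04306.

\bibitem{ANP} K. Ammari, S. Nicaise and C. Pignotti, Stabilization by switching time-delay, \emph{Asymptot. Anal.} 83 (2013), 263--283.

\bibitem{BIW} H. T. Banks, K. Ito and C. Wang, Exponentially stable approximations of weakly damped wave equations, \emph{Internat. Ser. Numer. Math.} 100, Birkh\"auser, 1991, 1--33.

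\bibitem{DLP} R. Datko, J. Lagnese and M. P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, \emph{SIAM J. Control Optim.} 24 (1986), 152--156.

\bibitem{EMZ} S. Ervedoza, A. Marica and E. Zuazua, Numerical meshes ensuring uniform observability of one-dimensional waves: construction and analysis, \emph{IMA J. Numer. Anal.} 36 (2016), 503--542.

\bibitem{G} M. Gugat, Boundary feedback stabilization by time delay for one-dimensional wave equations, \emph{IMA J. Math. Control Inform.} 27 (2010), 189--203.

\bibitem{GT} M. Gugat and M. Tucsnak, An example for the switching delay feedback stabilization of an infinite dimensional system: the boundary stabilization of a string, \emph{Systems Control Lett.} 60 (2011), 226--233.

\bibitem{IB} F. Ihlenburg and I. Babu\v ska, Finite element solution of the Helmholtz equation with high wave number. Part II: the $h$-$p$ version of the FEM, \emph{SIAM J. Numer. Anal.} 34 (1997), 315--358.

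\bibitem{Mo} \"O. Morg\"ul, On the stabilization and stability robustness against small delays of some damped wave equations, \emph{IEEE Trans. Automat. Control} 40 (1995), 1626--1630.

\bibitem{DLMF} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{TZ} L. R. Tcheugou\'e T\'ebou and E. Zuazua, Uniform boundary stabilization of the finite difference space discretization of the $1$-d wave equation, \emph{Adv. Comput. Math.} 26 (2007), 337--365.

\bibitem{WGK} J.-M. Wang, B.-Z. Guo and M. Krstic, Wave equation stabilization by delays equal to even multiples of the wave propagation time, \emph{SIAM J. Control Optim.} 49 (2011), 517--554.

\bibitem{ZFW} S. Zhou, H. Feng and Z. Wang, A new approach for stability analysis of 1-D wave equation with time delay, arXiv:2307.14684.

\end{thebibliography}

\end{document}
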